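# On the Persistence of Influence Radii under Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Lipschitz Markov Decision Process, an action that dominates in one state also dominates in a ball around it, provided the current policy has a Lipschitz Q-function. The classical guarantee of this property requires a policy of small slope, whereas policies that approach optimality generally become arbitrarily steep. This paper asks whether one influence radius formula can remain valid throughout a convergent policy iteration. We prove that it can. With finitely many actions, and under only the condition $\gamma L_p<1$ on the transition model, the Q-functions generated by natural policy gradient are Lipschitz uniformly over all iterations, for every constant step size. This includes deterministic systems. The steps may even grow geometrically, but there is a speed limit. For $m$ actions and fixed $\gamma L_p$, the critical growth rate is of order $(1-\gamma)/\log m$, and above it the influence radii can shrink exponentially. We also give a variant that keeps the same guarantee using noisy rollouts from finitely many states.

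## 1 Introduction

An agent that learns in a continuous state space must generalize from the states it has examined to those it has not. Rachelson and Lagoudakis (2010) showed how far such generalization can be trusted. If the model and the policy are smooth enough, the policy's Q-function is Lipschitz continuous, and the best action in a state remains the best within a computable *influence radius*. They built Localized Policy Iteration on this fact.

Their guarantee concerns one policy, and it restricts that policy's slope. Policy iteration produces a sequence of policies, and wherever two regions with different optimal actions touch, the slopes must diverge as the sequence converges. Improving the policy therefore destroys the hypothesis. Our question is whether it must also destroy the conclusion: *can a policy be improved all the way to optimality with a single Lipschitz constant for all its Q-functions, and if so, how fast?* To our knowledge, existing uniform bounds either restrict the slope of the policies or require transitions that are Lipschitz in total variation, which excludes most deterministic systems.

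After fixing the setting (Section 2), we show that what matters is the product of a policy's slope and its loss (Section 3). We then prove that this product stays bounded along natural policy gradient (Section 4). We determine how fast the step sizes may grow, up to a factor that depends only on $\gamma L_p$ (Section 5), and we give a sampled algorithm (Section 6). We end with related work (Section 7) and open questions (Section 8).

## 2 Markov Decision Processes

### 2.1 Definitions and notations

We consider a Markov Decision Process (MDP) with a complete separable metric state space $(S,d)$, actions $A=\{1,\dots,m\}$ with $m\ge2$, transition model $p$, rewards $r\in[-\frac12,\frac12]$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $(PV)(s,a)=\int V\,dp(\cdot|s,a)$. A stochastic policy $\pi$ has values
$$Q^\pi=r+\gamma PV^\pi,\qquad V^\pi(s)=\langle\pi(s),Q^\pi(s)\rangle,$$
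where $\pi(s)$ and $Q^\pi(s)$ are vectors indexed by actions. Its *loss* is $e^\pi=V^*-V^\pi\in[0,H]$. The *domination value* $\Delta^\pi(s)$ is the difference between the two largest entries of $Q^\pi(s)$.

Let $\|f\|_L$ be the Lipschitz semi-norm of $f$ in the state, maximized over actions when $f$ depends on one. The MDP is $(L_p,L_r)$-*Lipschitz* if $\|r\|_L\le L_r$ and each map $s\mapsto p(\cdot|s,a)$ is $L_p$-Lipschitz for the Kantorovich distance. We take both constants positive and use throughout
$$\lambda=\gamma L_p<1,\qquad L=\frac{L_r}{1-\lambda},\qquad \beta=\frac{\lambda}{1-\lambda}.$$
Thus $\|\gamma PV\|_L\le\lambda\|V\|_L$ for bounded $V$.

For $z\in\mathbb R^m$, let $\Phi(z)=\log\big(\frac1m\sum_a e^{z(a)}\big)$. This function is convex, its gradient is $\operatorname{softmax}(z)$, and $\Phi(z)\ge\max_a z(a)-\log m$.

### 2.2 Influence radii and policy improvement

We recall two results of Rachelson and Lagoudakis (2010).

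- If the MDP is Lipschitz jointly in state and action, $\pi$ is $L_\pi$-Lipschitz and $\gamma L_p(1+L_\pi)<1$, then $\|Q^\pi\|_L\le L_r/(1-\gamma L_p(1+L_\pi))$.
- If $\|Q^\pi\|_L\le L_Q$, the dominating action in $s$ dominates in the open ball of radius $\Delta^\pi(s)/(2L_Q)$ around $s$.

One greedy step can make $L_Q$ infinite. On $S=[-\frac12,\frac12]$, let action 1 stay in place with reward $0$, and let action 2 move to $\frac12$ with reward $s$. The greedy improvement of "always 1" plays action 2 for $s>0$ and action 1 for $s<0$. Its Q-value for action 1 jumps by $\gamma^2H/2$ at the origin.

We therefore study the standard gradual form of policy iteration, *natural policy gradient* (NPG), also called policy mirror descent (Kakade 2001; Agarwal et al. 2021):
$$Z_0=0,\qquad \pi_n(s)=\operatorname{softmax}Z_n(s),\qquad Z_{n+1}=Z_n+\eta_nQ^{\pi_n}.$$
We abbreviate $Q^{\pi_n},V^{\pi_n},e^{\pi_n}$ to $Q_n,V_n,e_n$, and set $t_n=\sum_{k<n}\eta_k$. The step sizes have *growth rate* $c\ge0$ if $0<\eta_{k-1}\le\eta_k\le(1+c)\eta_{k-1}$ for all $k\geq1$. This implies $\eta_k\le\eta_0+ct_k$. They are *geometric* if $\eta_k=\eta_0(1+c)^k$ with $c>0$.

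## 3 Lipschitz Continuity for Steep Policies

A good policy can change quickly only among actions of nearly equal value, so its changes have little effect. The following theorem makes this precise, with no upper limit on the slope.

**Theorem 1** (Slope times loss). *If $\pi$ gives positive probability to every action and $\ell=\|\log\pi\|_L$ is finite, then*
$$\|Q^\pi\|_L\le L+\beta\,\ell\,\|e^\pi\|_\infty,\qquad \|V^\pi\|_L\le\|Q^\pi\|_L+\ell\,\|e^\pi\|_\infty .$$

*Proof.* Fix $s,\hat s$, and let $G=V^*(\hat s)-Q^\pi(\hat s)$, a nonnegative vector. Then
$$V^\pi(s)-V^\pi(\hat s)=\langle\pi(s),Q^\pi(s)-Q^\pi(\hat s)\rangle+\langle\pi(\hat s)-\pi(s),G\rangle .$$
Since $\pi(s)\ge e^{-\ell d(s,\hat s)}\pi(\hat s)$, the last term is at most $\ell d(s,\hat s)\langle\pi(\hat s),G\rangle=\ell d(s,\hat s)e^\pi(\hat s)$. This proves the second inequality.

The same computation applies to the finite-horizon values of $\pi$, with $V^*(\hat s)$ replaced by the largest Q-value at $\hat s$, so that $0\le G\le H$. By induction, all finite-horizon Q-functions have semi-norm at most $L+\beta\ell H$. Hence their limit $Q^\pi$ has finite semi-norm. We may therefore rearrange
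$$\|Q^\pi\|_L\le L_r+\lambda\big(\|Q^\pi\|_L+\ell\|e^\pi\|_\infty\big)$$
to obtain the first inequality. □

For NPG we have $\|\log\pi_n\|_L\le2\|Z_n\|_L$. By induction, $Z_n$, $Q_n$ and $V_n$ are Lipschitz, with bounds that depend only on $n$, the step sizes, $\gamma$, $L_p$ and $L_r$.

With slowly growing steps the loss is of order $1/t_n$, so a uniform bound follows if $\|Z_n\|_L=O(t_n)$. The triangle inequality does not give this. With constant steps, it only bounds $\|Q_n\|_L$ by a large multiple of the average of the previous constants, which permits polynomial growth. We need cancellation between iterations.

## 4 Persistence of Influence Radii

The cancellation takes place inside each state, where NPG runs exponential weights on an increasing sequence of vectors. We isolate it in two lemmas.

Given $q_0,\dots,q_{n-1}\in\mathbb R^m$ and steps of growth rate $c$, define
$$z_k=\sum_{j<k}\eta_jq_j,\qquad \mu_k=\operatorname{softmax}z_k,\qquad v_k=\langle\mu_k,q_k\rangle,\qquad y_n=\sum_{k<n}\eta_kv_k .$$
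We call $(q_0,\dots,q_{n-1},q^*)$ *$D$-admissible* if, coordinatewise,
$$q_0\le\dots\le q_{n-1}\le q^*,\qquad \max q^*-\min q_0\le H,\qquad \sum_{k<n-1}\eta_k(q^*-q_k)\le D .$$
These tuples form a convex set. We write $\varepsilon_k=\max q^*-v_k\in[0,H]$ and
$$b(D)=\eta_0H+(1+c)(\log m+D).$$

The first lemma is a form of the usual regret bound for exponential weights.

**Lemma 1** (Accumulated loss). *For a $D$-admissible tuple, $\varepsilon_k$ is nonincreasing and $\sum_{k<n}\eta_k\varepsilon_k\le b(D)$.*

*Proof.* For $k\le n-2$, convexity of $\Phi$ gives
$$\eta_kv_k\le\Phi(z_{k+1})-\Phi(z_k)\le\eta_k\langle\mu_{k+1},q_k\rangle\le\eta_kv_{k+1}.\tag{1}$$
This proves monotonicity. Let $a^*$ maximize $q^*$. Summing (1) and using $\Phi(z_{n-1})\ge z_{n-1}(a^*)-\log m$ yields $\sum_{k<n-1}\eta_k\varepsilon_{k+1}\le\log m+D$. We conclude with $\eta_{k+1}\le(1+c)\eta_k$ and $\varepsilon_0\le H$. □

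The second lemma is the key step. The gain $y_n$ is a Riemann sum for $\int\langle\nabla\Phi(z),dz\rangle$, an integral that depends only on the endpoint $z_n$. We show that the Riemann sum is also nearly insensitive to the intermediate points.

**Lemma 2** (Sensitivity of the gain). *Consider two $D$-admissible tuples, and mark the quantities of the second with a hat. If $\|z_k-\hat z_k\|_\infty\le\delta t_k$ for $1\le k<n$, then*
$$|y_n-\hat y_n|\le\|z_n-\hat z_n\|_\infty+2\delta\,(\eta_0+3ct_n)\min\{b(D),Ht_n\}.$$

*Proof.* View $y_n=\sum_{k<n}\langle\mu_k,z_{k+1}-z_k\rangle$ as a function of $z_1,\dots,z_n$. Its gradient in $z_n$ is the probability vector $\mu_{n-1}$. For $1\le k<n$, its gradient in $z_k$ is
$$g_k=\mu_{k-1}-\mu_k+\eta_k\,\mu_k\,(q_k-v_k),$$
where products are coordinatewise.

We bound $g_k$ at an arbitrary admissible tuple. By the first inequality of (1), and since $q_{k-1}\le q_k$,
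$$\mu_{k-1}=\mu_k\,e^{\Phi(z_k)-\Phi(z_{k-1})-\eta_{k-1}q_{k-1}}\ge\mu_k\big(1+\eta_{k-1}(v_{k-1}-q_k)\big).$$
Therefore
$$g_k\ge\mu_k\big[(\eta_k-\eta_{k-1})(q_k-v_k)-\eta_{k-1}(\varepsilon_{k-1}-\varepsilon_k)\big].$$
Now $q_k-v_k\ge q_k-\max q^*$, and the right side is a nonpositive vector with $\mu_k$-mean $-\varepsilon_k$. The entries of $g_k$ sum to zero, so $\|g_k\|_1$ is twice the mass of its negative part. Hence
$$\tfrac12\|g_k\|_1\le(\eta_k-\eta_{k-1})\varepsilon_k+\eta_{k-1}(\varepsilon_{k-1}-\varepsilon_k).$$

Set $\eta_{-1}=\eta_0$. Summation by parts gives
$$\sum_{k=1}^{n-1}t_k\eta_{k-1}(\varepsilon_{k-1}-\varepsilon_k)\le\sum_{k=0}^{n-2}\big(\eta_k^2+t_k(\eta_k-\eta_{k-1})\big)\varepsilon_k .$$
Using $\eta_k-\eta_{k-1}\le c\eta_k$, then $\eta_k\le\eta_0+ct_k$ and Lemma 1, we obtain
$$\frac12\sum_{k=1}^{n-1}t_k\|g_k\|_1\le\sum_{k<n}(\eta_k+2ct_k)\,\eta_k\varepsilon_k\le(\eta_0+3ct_n)\min\{b(D),Ht_n\}.$$
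The segment between the two tuples is admissible, and integrating the gradient along it proves the lemma. □

We can now state the main positive result.

**Theorem 2** (Uniform Lipschitz continuity along NPG). *Let the steps have growth rate $c$ with $\gamma(1+c)<1$, and let*
$$B=\frac{\eta_0H+(1+c)\log m}{1-\gamma(1+c)} .$$
*If $24\beta Bc\le1$, then for all $n\ge1$,*
$$\|e_n\|_\infty\le\frac B{t_n},\qquad \|Z_n\|_L\le MLt_n,\qquad \|Q_n\|_L\le L(1+2\beta BM),$$
*where $M=2$ if $8\beta H\eta_0\le1$, and $M=4e^{4\beta B}$ otherwise. In particular, $\sup_n\|Q_n\|_L<\infty$ for every constant step size.*

*Proof.* We first bound the loss. As in (1), $\langle\pi_{k+1}(s),Q_k(s)\rangle\ge V_k(s)$, so the policy improvement theorem gives $V_{k+1}\ge V_k$ and $Q_{k+1}\ge Q_k$. Let $R_n=\|\sum_{k<n}\eta_ke_k\|_\infty$. Since $Q^*-Q_k=\gamma Pe_k$, the tuple $(Q_0(s),\dots,Q_{n-1}(s),Q^*(s))$ is $\gamma R_{n-1}$-admissible, with $\varepsilon_k=e_k(s)$. Lemma 1 shows that, for any growth rate,
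$$R_n\le\eta_0H+(1+c)(\log m+\gamma R_{n-1}).\tag{2}$$
As $R_0=0$ and $b(\gamma B)=B$, we get $R_n\le B$. Monotonicity gives $t_n\|e_n\|_\infty\le R_n\le B$.

We next bound the slope. Let $Y_n=\sum_{k<n}\eta_kV_k$, so that $Z_n=t_nr+\gamma PY_n$. Let $M_n=\max_{1\le k\le n}\|Z_k\|_L/(Lt_k)$, with $M_0=0$. Lemma 2, applied to the tuples at any two states, gives
$$\|Y_n\|_L\le\|Z_n\|_L+2LM_{n-1}(\eta_0+3ct_n)\min\{B,Ht_n\}.$$
Insert this in $\|Z_n\|_L\le t_nL_r+\lambda\|Y_n\|_L$. All these semi-norms are finite and $t_n\ge n\eta_0$, so
$$\frac{\|Z_n\|_L}{Lt_n}\le1+\Big(6\beta Bc+2\beta\min\Big\{\eta_0H,\frac Bn\Big\}\Big)M_{n-1}.$$

If $8\beta H\eta_0\le1$, the coefficient of $M_{n-1}$ is at most $\frac12$, and $M_n\le2$ by induction. In general, $\tilde M_n=\max\{M_n,4\}$ satisfies
$$\tilde M_n\le\max\Big\{1,\frac12+\frac{2\beta B}n\Big\}\tilde M_{n-1}\le\max\Big\{1,\frac{4\beta B}n\Big\}\tilde M_{n-1}.$$
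Since $x^j/j!\le e^x$, this gives $\tilde M_n\le4e^{4\beta B}$.

Finally, we apply Theorem 1 with $\ell\le2MLt_n$ and $\|e_n\|_\infty\le B/t_n$. □

**Corollary 1** (One radius formula for all iterations). *Suppose that*
$$\eta_0\le\frac{(1-\lambda)(1-\gamma)}8,\qquad c\le\frac{(1-\lambda)(1-\gamma)}{32\log m},$$
*and let $\Lambda=L(1+6\beta H\log m)$. Then, for every $n\geq1$, we have $\|e_n\|_\infty\le1.3H\log m/t_n$ and $\|Q_n\|_L\le\Lambda$. In particular, $\Delta^{\pi_n}(s)/(2\Lambda)$ is a valid influence radius in every state at every iteration.*

*Proof.* We have $\eta_0H\le\frac18$ and $cH\le0.046$. Hence $B\le1.3H\log m$, and Theorem 2 applies with $M=2$. □

With geometric steps, the loss thus tends to zero geometrically while the radius formula stays fixed.

## 5 A Speed Limit

Faster-growing steps give better convergence guarantees (Xiao 2022). We now show that they can also destroy the influence radii. The idea is that a state whose policy is exactly undecided at iteration $n$ converts the slope of $Z_n$ into a slope of $V_n$. A large step then writes this slope, amplified, into $Z_{n+1}$ one state upstream.

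Throughout this section we fix $\gamma$, $L_p$, $m$ and the steps. The steps are either geometric or have a growth rate with $\gamma(1+c)<1$. In both cases,
$$R_n/t_n\to0\quad\text{uniformly over all MDPs.}\tag{3}$$
In the second case this follows from $R_n\le B$. In the first, $t_n\ge(1+c)t_{n-1}$, so (2) gives $R_n/t_n\le\gamma R_{n-1}/t_{n-1}+O(1/t_n)$.

**Graph MDPs.** Take a finite set of vertices, each with a nonnegative integer level and one successor per action. The only vertex of level 0 is an absorbing vertex $o$ with reward $0$. Every other vertex has successors of smaller level.

The states are pairs $(v,x)$ with $x\in[-\frac12,\frac12]$. An action moves $v$ to its successor, and moves $x$ to $L_px$ clipped to the interval. Rewards depend only on the vertex and the action, except at *seed* vertices, where every action earns $x$ and leads to $o$.

Let $\theta=\max\{1,1/L_p\}$. Two states with the same vertex are at distance $|x-\hat x|$. Two states with different vertices are at distance $\theta^j$, where $j\geq1$ is the larger level. Their successors under a common action are then within $\theta^{j-1}\le L_p\theta^j$. Hence a graph MDP is deterministic and $(L_p,1)$-Lipschitz. Gluing graphs at $o$, or adding vertices upstream, does not change the iterates on existing vertices.

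We write $f(v)$ for $f(v,0)$, and $\partial f(v)$ for the derivative in $x$ at $0$, which exists for all NPG quantities. A vertex $u$ is *plain* if $V^*(u)=0$ and no path starting at $u$ contains a seed. Its *total loss* is $R(u)=\sum_{k\ge0}\eta_ke_k(u)$.

**Lemma 3** (Vertices that are slow to learn). *Some plain vertex has $R(u)>\frac34H\log m$. If the steps are geometric with $1+c\ge\gamma^{-2}$, then $\sup_uR(u)=\infty$ over plain vertices of graph MDPs.*

*Proof.* Take a path of $J$ vertices leading to $o$, along which every action moves forward. Action 1 earns $0$ and the others earn $-\frac12$. At each of these vertices, $\pi_k$ plays a bad action with probability $\psi(t_k)$, where $\psi(t)=(m-1)/(m-1+e^{t/2})$ is decreasing. The first vertex $u$ therefore has
$$R(u)\ge\sum_{j<J}\gamma^j\cdot\frac12\int_0^\infty\psi(t)\,dt=\sum_{j<J}\gamma^j\log m .$$
Taking $J$ large proves the first claim.

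For the second, let $u$ be plain and $X<\gamma R(u)$. For small $g>0$, define a plain vertex $u_g$ where action 1 leads to $u$ with reward $0$, and the other actions lead to $o$ with reward $-g$. There is $k_1$, independent of $g$, such that for $k\ge k_1$ and $a\ne1$,
$$Z_k(u_g,1)-Z_k(u_g,a)=gt_k-\gamma\sum_{j<k}\eta_je_j(u)\le g\eta_k/c-X .$$
The loss at $u_g$ is at least $g$ times the probability of not playing 1. Hence
$$R(u_g)\ge\sum_{k\ge k_1}\frac{g\eta_k}{1+e^{g\eta_k/c-X}} .$$

Average this over $g\in[g_0,(1+c)g_0]$ with density $1/(g\log(1+c))$. The ranges of $g\eta_k$ tile a half-line, so the average of the right side is
$$\frac1{\log(1+c)}\int_{g_0\eta_{k_1}}^\infty\frac{dy}{1+e^{y/c-X}}\ \xrightarrow[g_0\to0]{}\ \frac{c\,\log(1+e^X)}{\log(1+c)} .$$
Consequently $\sup_gR(u_g)\ge\frac{\gamma c}{\log(1+c)}R(u)$. This factor increases with $c$. At $1+c=\gamma^{-2}$ it equals $\sinh(\omega)/\omega>1$, where $\omega=\log(1/\gamma)$. The supremum of $R$ is positive, so it must be infinite. □

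Call a vertex $v$ *regular* if $0\le V^*(v)\le\frac14$. With $Y_n=\sum_{k<n}\eta_kV_k$ as before, define
$$\sigma_n=\sup|\partial Y_n(v)|,\qquad \nu_n=\sup|\partial V_n(v)|,$$
where the suprema run over all regular vertices of all graph MDPs. Both are finite, by the remark after Theorem 1. A seed shows that $\sigma_n\ge t_n$.

**Lemma 4** (Amplification). *If some plain vertex $u$ has $R(u)>\kappa>0$, then for all large $n$,*
$$\nu_n\ge\frac{\lambda\gamma\kappa}{12}\cdot\frac{\sigma_n}{t_n}.$$

*Proof.* Let $F_n=t_nV_n-Y_n=\sum_{k<n}\eta_k(e_k-e_n)$. By (3), $e_n\to0$, so $F_n(u)\to R(u)$ by monotone convergence. Take $n$ so large that $F_n(u)\ge\kappa$ and that $R_n+\log m\le t_n/4$ in every MDP.

Given a regular vertex $v$, add a new vertex $w$. There, action 1 leads to $v$ with reward $\alpha$, and the other actions lead to a vertex $\hat v\in\{o,u\}$ with reward $0$. Choose $\alpha$ so that
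$$t_n\alpha+\gamma Y_n(v)-\gamma Y_n(\hat v)=\log(m-1),$$
which means that $\pi_n(1|w)=\frac12$.

Since $0\le t_nV^*-Y_n\le R_n$ and $V^*(\hat v)=0$, we have $|\alpha+\gamma V^*(v)|\le\frac14$. Hence $|\alpha|\le\frac12$, so the reward is allowed. Also $V^*(w)=\max\{0,\alpha+\gamma V^*(v)\}$, so $w$ is regular.

The difference $G=Q_n(w,1)-Q_n(w,2)$ satisfies
$$t_nG=\log(m-1)+\gamma F_n(v)-\gamma F_n(\hat v).$$
As $F_n(o)=0$ and $F_n(u)\ge\kappa$, one of the two choices of $\hat v$ gives $t_n|G|\ge\gamma\kappa/2$. We make that choice.

The values at $\hat v$ do not depend on $x$, so $\partial\pi_n(1|w)=\frac\lambda4\partial Y_n(v)$ and
$$\partial V_n(w)=\frac\lambda2\,\partial V_n(v)+\frac\lambda4\,G\,\partial Y_n(v).$$
It follows that $\frac32\nu_n\ge\lambda\gamma\kappa|\partial Y_n(v)|/(8t_n)$. Taking the supremum over $v$ completes the proof. □

These two lemmas give the converse of Theorem 2.

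**Theorem 3** (Collapse of influence radii). *(a) Let the steps be geometric, with any $\eta_0>0$, and suppose that*
$$\frac c{1+c}\ge\frac{48(1-\gamma)}{\lambda\gamma\log m}\qquad\text{or}\qquad1+c\ge\gamma^{-2}.$$
*Then there are a deterministic $(L_p,1)$-Lipschitz MDP and a constant $C>0$ such that $\|Q_n\|_L\ge C2^n$ for all large $n$. Moreover, for each such $n$, some state $s$ with $\Delta^{\pi_n}(s)>0$ has a dominating action that ceases to dominate within distance $\Delta^{\pi_n}(s)/(C2^n)$.*

*(b) For any steps of growth rate $c$ with $\gamma(1+c)<1$, there is a deterministic $(L_p,1)$-Lipschitz MDP with $\|Q_n\|_L\ge\lambda^2\gamma H\log m/32$ for all large $n$.*

*Proof.* We first bound $\nu_n$ from below. For (b), Lemmas 3 and 4 and $\sigma_n\ge t_n$ give $\nu_n\ge\lambda\gamma H\log m/16$.

For (a), either hypothesis lets us choose $\kappa$ by Lemma 3 so that $\Gamma=\lambda\gamma\kappa/12$ satisfies $\Gamma c/(1+c)\ge3$. Since $\eta_nV_n=Y_{n+1}-Y_n$, we have $\eta_n\nu_n\le\sigma_{n+1}+\sigma_n$. Geometric steps satisfy $\eta_n/t_{n+1}\ge c/(1+c)$. Lemma 4 therefore yields, for large $n$,
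$$\frac{\sigma_{n+1}}{t_{n+1}}\ge\frac{\Gamma\eta_n-t_n}{t_{n+1}}\cdot\frac{\sigma_n}{t_n}\ge2\,\frac{\sigma_n}{t_n}.$$
Thus $\nu_n\ge\Gamma2^{n-n_0}$ for some $n_0$ and all $n\ge n_0$.

We now build the MDP. For each large $n$, pick a graph with a regular vertex $v$ such that $|\partial V_n(v)|\ge\nu_n/2$. By (3), $|V_n(v)|\le\frac14$. Add a vertex where action 1 leads to $v$ with reward $-\gamma V_n(v)$, and the other actions lead to $o$ with reward $0$.

At this vertex, all entries of $Q_n$ vanish at $x=0$. The first has slope at least $\lambda\nu_n/2$ in absolute value, and the others are constant. Hence $\|Q_n\|_L\ge\lambda\nu_n/2$. For small $x$ of the appropriate sign, action 1 dominates with $\Delta^{\pi_n}\ge\lambda\nu_n|x|/4$, and it is tied at distance $|x|$.

Finally, glue these countably many graphs at $o$, using the same formula for the distance. □

For $\gamma\ge\frac12$, part (a) applies whenever $c\ge384(1-\gamma)/(\lambda\log m)$. Indeed, the first hypothesis holds if $c<3$, and the second holds otherwise. For geometric steps with $\eta_0$ as in Corollary 1, we obtain the following dichotomy.

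| Growth rate | Worst-case $\Vert Q_n\Vert_L$ |
|---|---|
| $c\le\dfrac{1-\lambda}{32}\cdot\dfrac{1-\gamma}{\log m}$ | bounded in $n$, of order $L_r\dfrac{\log m}{1-\gamma}$ for fixed $\lambda$ |
| $c\ge\dfrac{384}{\lambda}\cdot\dfrac{1-\gamma}{\log m}$ | at least exponential in $n$ |

For fixed $\lambda$, both the speed limit and the constant $\Lambda$ thus have the right order in the horizon and in the number of actions. By (3), the collapse occurs even though the loss tends to zero uniformly.

## 6 Policy Iteration from Finitely Many Rollout States

Theorem 2 concerns exact iterates, and its proof does not cover interpolated Q-values. We now give a variant that corrects its own errors, by adding an entropy term to the rollouts. In this section $S$ is compact.

For $T>0$, let $W^\pi_T$ and $U^\pi_T$ be the bounded solutions of
$$W=Tr+\gamma PU,\qquad U=\langle\pi,\,W-\log(m\pi)\rangle .$$
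Thus $W^\pi_T$ is an expected discounted return of $\pi$ with an entropy term, and rollouts can estimate it.

**Algorithm 1: Annealed rollout policy iteration**

> Set $\delta=\frac14\min\{1-\gamma,1-\lambda\}$, $\;c=\delta/(4H\log m)$, $\;T_n=(1+c)^n\delta/H$ and $Z_0=0$.
>
> For $n=0,1,\dots$:
> 1. Let $\pi_n=\operatorname{softmax}Z_n$.
> 2. Cover $S$ by balls of radius $\delta/(32LT_n)$, with a finite set of centres $C_n$.
> 3. Obtain estimates $\hat w$ of $W^{\pi_n}_{T_n}$ on $C_n\times A$ from rollouts.
> 4. Set $Z_{n+1}(s,a)=(1+c)\min_{x\in C_n}\big[\hat w(x,a)+2LT_n\,d(s,x)\big]$.

**Theorem 4** (Sampled iteration). *If all estimates have error at most $\delta/8$, then every policy of Algorithm 1 satisfies $\|e^{\pi_n}\|_\infty\le1.3H\log m/T_n$ and $\|Q^{\pi_n}\|_L\le\Lambda$.*

*Proof.* Let $W^*_T$ be the fixed point of the $\gamma$-contraction $W\mapsto Tr+\gamma P\Phi(W)$. By construction, $\|Z_n\|_L\le2LT_n$. We show by induction that $\|Z_n-W^*_{T_n}\|_\infty\le\delta$. This holds for $n=0$, since $\|W^*_{T_0}\|_\infty\le T_0H/2$. Assume it for $n$, and drop the indices.

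We have
$$\Phi(W^*)-U=\mathrm{KL}(\pi\,\|\operatorname{softmax}W^*)+\big\langle\pi,\gamma P(\Phi(W^*)-U)\big\rangle .$$
The divergence is at most $\delta^2/2$ by Hoeffding's lemma. Hence both $\Phi(W^*)-U$ and $W^*-W$ lie between $0$ and $H\delta^2/2\le\delta/8$. In particular, $\|W-Z\|_\infty\le2\delta$. Also,
$$TV^\pi\ge U\ge\Phi(W^*)-\delta/8\ge TV^*-H\log m-\delta/8 .$$
This gives the bound on the loss. Theorem 1 with $\ell\le4LT$ then gives $\|Q^\pi\|_L\le\Lambda$.

Next, $U=\Phi(Z)+\langle\pi,W-Z\rangle$, so convexity of $\Phi$ gives
$$U(s)-U(\hat s)\le\langle\pi(s),W(s)-W(\hat s)\rangle+\langle\pi(s)-\pi(\hat s),W(\hat s)-Z(\hat s)\rangle .$$
Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\|U\|_L\le\|W\|_L+4\delta LT$. These semi-norms are finite, by Theorem 1 applied to a rescaling of the reward $Tr-\log(m\pi)$. Therefore $\|W\|_L\le LT+4\beta\delta LT\le2LT$.

The minimum in step 4 is consequently within $\delta/4$ of $W$, and within $3\delta/8$ of $W^*$. The formula $\Phi(z)=\max_\mu[\langle\mu,z\rangle-\mathrm{KL}(\mu\,\|\,\text{uniform})]$ gives $|(1+c)\Phi(z)-\Phi((1+c)z)|\le c\log m$. By contraction,
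$$\|(1+c)W^*_{T_n}-W^*_{T_{n+1}}\|_\infty\le cH\log m=\delta/4 .$$
Hence $\|Z_{n+1}-W^*_{T_{n+1}}\|_\infty\le\frac38(1+c)\delta+\frac14\delta\le\delta$. □

## 7 Related work

A first line of work studies the regularity of a single value function. Hinderer (2005) treats optimal values, Asadi, Misra and Littman (2018) treat fixed points of smoothed Bellman operators, and Wang and Blanchet (2026) treat robust control. For a fixed policy, Pirotta, Restelli and Bascetta (2015) work under the slope condition of Rachelson and Lagoudakis (2010). Maran, Metelli and Restelli (2023) obtain Hölder continuity beyond it, and show that Lipschitz continuity can fail for expanding dynamics even with one action. Le Lan, Bellemare and Castro (2021) bound the effect of a varying policy by its slope times the largest value. Theorem 1 has the loss in place of the largest value, which is what allows the slope to diverge.

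A second line needs regularity at every iteration, and obtains it for all policies at once. Dimitrakakis and Lagoudakis (2008) assume that every $Q^\pi$ is Hölder continuous. Lazaric, Ghavamzadeh and Munos (2016) and Xu et al. (2024) use transitions that are Lipschitz in total variation. Under the Kantorovich condition, regularity for all policies is false. Theorem 2 shows that it still holds uniformly on the policies that NPG visits.

Our tools come from a third line, on the convergence of policy optimization. Running exponential weights in each state goes back to Even-Dar, Kakade and Mansour (2009). The loss bound in Theorem 2 is a variant of those of Agarwal et al. (2021) and Xiao (2022). Müller and Çaycı (2024) showed for finite MDPs that continuous-time NPG follows the entropy-regularized optimal policies. That identity suggested the cancellation in Lemma 2. Our contribution is to control the derivative of the discretization error, and to determine when this control fails. Algorithm 1 combines path following, the local quadratic convergence of soft policy iteration (Cen et al. 2022) and the extension formula of McShane (1934).

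## 8 Conclusion and Future Work

We asked whether influence radii can survive policy improvement. They survive NPG with any constant step size, and also with geometric steps up to a growth rate of order $(1-\gamma)/\log m$. Beyond that order they can collapse exponentially. With two actions, this already happens when the steps grow by the factor $\gamma^{-2}$.

Several questions remain. Our two thresholds differ by a factor of order $1/(\lambda(1-\lambda))$, so we have not determined the dependence on $\lambda$. For $L_p=1$, this leaves one factor of the horizon. We do not know whether Theorem 2 holds for NPG with an interpolated critic and no entropy term. Finally, Algorithm 1 uses balls of equal size, and it would be useful to enlarge them where the domination value is large.
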